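\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\co}{\operatorname{co}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{Nonuniform Monte Carlo Optimistic Policy Iteration:\\ Convergence to a Wrong Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen~\cite{Chen} showed that tabular Monte Carlo optimistic policy iteration can cycle forever when it uses a scalar stepsize and fixed nonuniform state-selection probabilities. We ask whether a run that does converge must have found the optimal value. It must when the discount factor is at most $1/2$. For every larger discount factor we construct an MDP and a fixed sampling distribution for which the iterates converge, with probability arbitrarily close to one, to a vector that is not the value of any stationary policy. This happens for every unbiased return estimator with bounded second moment, every tie-breaking rule, and all sufficiently small Robbins--Monro stepsizes. The wrong limit can be approached at rate $O(\log t/t)$. It is nevertheless not an attractor of the mean field: we prove that, for every MDP and every fixed sampling distribution, no point other than the optimal value is asymptotically stable for the limiting differential inclusion.
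\end{abstract}

\section{Introduction}

Monte Carlo optimistic policy iteration (MC-OPI) keeps an estimate $J_t$ of the optimal cost $J^*$ of a finite Markov decision process (MDP) with discount factor $\alpha$. At each step it draws a state $I_t$ from a fixed distribution $q$, simulates a return $R_t$ from that state under a policy greedy for $J_t$, and sets
\begin{equation}\label{eq:rec}
J_{t+1}=J_t+\gamma_t e_{I_t}\bigl(R_t-J_t(I_t)\bigr).
\end{equation}
For uniform $q$, the iterates converge to $J^*$ by a theorem of Tsitsiklis~\cite{Tsitsiklis}. For nonuniform $q$, Chen~\cite{Chen} found an MDP on which they follow a periodic orbit with positive probability.

A cycle shows up in the iterates, and one may hope that it is the only kind of failure. \emph{If \eqref{eq:rec} converges, must its limit be $J^*$?} The answer is yes if the policy also settles, since a policy greedy for its own value is optimal. What remains is a limit on the tie surfaces, with the policy switching forever. Chen's orbit is certified to cross these surfaces transversally, so that example does not address the question.

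The mean field suggests a positive answer, because we show that it never has a wrong asymptotically stable point. For the recursion itself, the answer is negative.

\paragraph{Contributions.}
We prove that wrong limits can occur with positive probability exactly when $\alpha>1/2$. In our examples the wrong limit is the zero vector, and it captures with high probability every run started near it, including the usual initialization $J_0=0$. We also prove that a compact convex set that uniformly attracts a neighborhood under the mean field must contain $J^*$. A wrong limit therefore cannot be obtained by finding a stable equilibrium and lifting it to the recursion. We use instead an inequality that the recursion satisfies and the differential inclusion omits. No step is computer-assisted.

\paragraph{Organization.}
Section~\ref{sec:lit} discusses earlier work, Section~\ref{sec:setting} gives the setting, and Section~\ref{sec:main} states the results. Section~\ref{sec:summary} describes the example and its deterministic behavior, and Section~\ref{sec:lift} passes to the stochastic recursion. Section~\ref{sec:obstruction} proves the two general restrictions on limits, and Section~\ref{sec:discussion} concludes. The appendices contain the data and the deterministic proofs.

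\section{Literature review and relation to prior work}\label{sec:lit}

\paragraph{Convergence and cycling.}
Besides uniform sampling~\cite{Tsitsiklis}, convergence is known for action-value schemes that sample actions uniformly within each state~\cite{OV1}, and for a general class of schemes when $\alpha<1/2$~\cite{DF}. Delattre and Fournier~\cite{DF} also show that specially designed learning rates can prevent convergence when $\alpha>1/2$. The constant $1/2$ is thus familiar, and Proposition~\ref{prop:half} is an elementary complement to our construction. The recursion, the differential inclusion and the geometric-horizon estimator are taken in the form given by Chen~\cite{Chen}.

\paragraph{Wrong limits in other algorithms.}
Convergence of the parameters while the policy keeps switching is called chattering, and is well known under function approximation~\cite{BT,GT}. The closest tabular results are \cite[Example~5.12]{BT} and the examples of Oliviers and Vinnicombe~\cite{OV2}, who exhibit suboptimal boundary limits of Monte Carlo exploring starts by noise-free analysis and simulation. In these tabular examples, the coordinate to be updated is chosen according to the current policy or estimate. Here $I_t$ is an i.i.d.\ sequence and the stepsize is deterministic. Theorem~\ref{thm:mean} shows that a suboptimal point attractor, as found in~\cite{OV2}, cannot exist in this setting.

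\paragraph{Differential inclusions and fluid limits.}
Stochastic approximations track their differential inclusions~\cite{BHS} and, under suitable hypotheses, reach attractors with positive probability~\cite{FR}. The latter result does not apply to our limit. We use the fluid-limit method of queueing theory~\cite{Dai}, where Bramson~\cite{Bramson} showed that a stable network can have an unstable fluid model. The extra inequality that we retain is the concavity inequality of Tsitsiklis's proof. The clock in our example is a relay version of the classical relaxation oscillator. Theorem~\ref{thm:mean} rests on the classical principle that an asymptotically stable equilibrium has nonzero index~\cite{KZ}, which we apply through Horn's fixed point theorem~\cite{Horn}.

\section{The recursion and its mean field}\label{sec:setting}

Consider a finite MDP with costs $g$, transition probabilities $P$ and discount factor $\alpha\in(0,1)$. Action sets may depend on the state. For a deterministic stationary policy $\mu$, let
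\[
T_\mu J=g_\mu+\alpha P_\mu J,\qquad J^\mu=(I-\alpha P_\mu)^{-1}g_\mu .
\]
Let $TJ=\min_\mu T_\mu J$, with fixed point $J^*$, and let $G(J)=\{\mu:T_\mu J=TJ\}$ be the set of greedy policies. Unmarked vector norms are maximum norms. Fix a distribution $q$ with positive entries and put $D=\diag(q)$. The mean field of \eqref{eq:rec} is
\begin{equation}\label{eq:DI}
\dot J\in H(J)=D\co\{J^\mu-J:\mu\in G(J)\}.
\end{equation}

\subsection{Sampling model}

The following assumptions hold throughout. The vector $J_0$ and the stepsizes $\gamma_t\in(0,1]$ are deterministic, with
\[
\sum_t\gamma_t=\infty,\qquad \Gamma:=\sum_t\gamma_t^2<\infty .
\]
The policy $\mu_t\in G(J_t)$ is measurable with respect to the history $\mathcal F_t$, and for some constant $B$,
\[
\Prob(I_t=i\mid\mathcal F_t)=q_i,\qquad
\E[R_t\mid\mathcal F_t,I_t]=J^{\mu_t}(I_t),\qquad
\E[R_t^2\mid\mathcal F_t,I_t]\le B^2 .
\]
Full discounted returns and exact evaluation both qualify. So does the geometric-horizon estimator, which reports the cost incurred at a random stage, divided by $1-\alpha$, where stage $n\ge0$ has probability $(1-\alpha)\alpha^n$.

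Write \eqref{eq:rec} as
\begin{equation}\label{eq:SA}
J_{t+1}=J_t+\gamma_t\bigl(D(J^{\mu_t}-J_t)+M_{t+1}\bigr),
\qquad \E[M_{t+1}\mid\mathcal F_t]=0 .
\end{equation}
We record the noise separately for each policy:
\[
Y_t^\mu=\sum_{n<t}\gamma_n\one_{\{\mu_n=\mu\}}M_{n+1}.
\]
The family $Y_t=(Y_t^\mu)_\mu$ is given the norm $\|Y_t\|=\sum_\mu\|Y_t^\mu\|$.

\begin{lemma}[Noise and limits]\label{lem:noise}
The martingale $Y_t$ converges almost surely, and
\[
\E\sup_t\|Y_t\|^2\le C_0\max(B^2,\|J_0\|^2)\,\Gamma ,
\]
where $C_0$ depends only on the numbers of states and actions. Almost surely, if $J_t$ has a limit $\bar J$, then
\begin{equation}\label{eq:average}
\frac{\sum_{n<t}\gamma_nJ^{\mu_n}}{\sum_{n<t}\gamma_n}\longrightarrow\bar J
\qquad\text{and}\qquad 0\in H(\bar J).
\end{equation}
\end{lemma}

\begin{proof}
By convexity, $\E J_{t+1}(i)^2\le(1-\gamma_tq_i)\E J_t(i)^2+\gamma_tq_iB^2$. Hence $\E J_t(i)^2\le\max(B^2,\|J_0\|^2)$, and
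\[
\E\|M_{t+1}\|_2^2\le\E\bigl(R_t-J_t(I_t)\bigr)^2\le4\max(B^2,\|J_0\|^2).
\]
The claims about $Y_t$ follow from martingale convergence and Doob's inequality. Summing \eqref{eq:SA} and dividing by $\sum_{n<t}\gamma_n$ gives the limit in \eqref{eq:average}. Since $\mu_n\in G(\bar J)$ for all large $n$, it follows that $0\in H(\bar J)$.
\end{proof}

\section{Main results}\label{sec:main}

\begin{theorem}[Convergence to a wrong value]\label{thm:wrong}
Let $\alpha\in(1/2,1)$. There are a finite MDP with discount factor $\alpha$, a positive distribution $q$, and constants $c_0,C_1>0$ with the following properties.
\begin{enumerate}
\item[(a)] All policy values have norm at most $1$, no stationary policy has value $0$, and $\|J^*\|\ge0.99$.
\item[(b)] For every sampling model as above and every $\|J_0\|\le c_0$,
\[
\Prob(J_t\to0)\ge1-C_1(1+B^2)\,\Gamma .
\]
\item[(c)] With $J_0=0$, the geometric-horizon estimator and $\gamma_t=1/(t+N)$, we have $\|J_t\|=O(\log t/t)$ almost surely on the event $\{J_t\to0\}$. This event has probability $1-O(1/N)$.
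\end{enumerate}
The MDP has action-independent costs and a cost-free absorbing state. Parts (b) and (c) persist under all sufficiently small changes of $(P,g,\alpha,q)$ that keep these two features.
\end{theorem}

\begin{theorem}[No wrong point attractor]\label{thm:mean}
Take any finite discounted MDP and any positive $q$. Let $K$ be a nonempty compact convex set. Suppose that the distance from $J(\tau)$ to $K$ tends to zero uniformly over all solutions of \eqref{eq:DI} that start in some neighborhood of $K$. Then $J^*\in K$. In particular, no point other than $J^*$ is asymptotically stable for \eqref{eq:DI}.
\end{theorem}

\begin{proposition}[Sharpness in the discount factor]\label{prop:half}
If $\alpha\le1/2$, then almost surely $J_t$ either converges to $J^*$ or has no limit.
\end{proposition}

\section{Construction summary}\label{sec:summary}

The full data are in Appendix~\ref{app:data}. State $0$ is absorbing and free. Every other state $i$ has a sign $\sigma_i=\pm1$ and costs $\sigma_i(1-\alpha)$ under all its actions. We use the coordinates
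\begin{equation}\label{eq:z}
z_i=\sigma_i\bigl(J(i)-J(0)\bigr),\qquad v_i^\mu=\sigma_iJ^\mu(i)\in[-1,1],\qquad i\ne0 .
\end{equation}
The greedy actions at a state are those that maximize certain linear forms $\psi_a(z)$. Greediness thus depends only on the direction of $z$, and all actions tie at the origin. Near $J=0$, the drift of $z$ under $\mu$ is close to the constant vector
\[
f^\mu=(q_iv_i^\mu)_{i\ne0}.
\]

\paragraph{Reservoirs.}
Most states are \emph{reservoirs}, arranged in pairs of opposite sign. A reservoir can \emph{hold}, meaning that it returns to itself with high probability. Its value is then close to $\sigma_i$. Any nonabsorbing state can \emph{draw} on a holding reservoir of the opposite sign by moving there with probability close to
\[
b=\frac{1-\alpha}{\alpha}.
\]
This nearly cancels its own cost, and a small change in the probability gives its value either sign. The hypothesis $\alpha>1/2$ enters as $b<1$. While one pair holds, all other states can therefore steer their estimates toward zero.

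\paragraph{The clock.}
The holding pair drifts away from zero, so the pairs must take turns. Three frequently sampled states $\mathsf r,\mathsf x,\mathsf h$, with coordinates $r,x,h$, arrange this. The \emph{scale} $r$ stays comparable to a large multiple of the largest reservoir coordinate. The \emph{position} $x$ sweeps back and forth across $[-r,r]$ and selects the pairs that hold. The \emph{latch} $h$ stores the direction of the sweep. Each pair holds for so small a fraction of the time that its net motion is inward.

\paragraph{Fluid paths.}
The inclusion \eqref{eq:DI} allows the clock to rest on a tie of the latch. To exclude this, let $\Psi(z)$ be the maximum of $\psi_a(z)$ over the actions $a$ of $\mathsf h$. Every step of the recursion satisfies
\begin{equation}\label{eq:convex}
\Psi(z_{t+1})-\Psi(z_t)\ge\psi_{\mu_t(\mathsf h)}(z_{t+1}-z_t),
\end{equation}
where $z_t$ is the coordinate vector of $J_t$. This is the inequality $TJ_{t+1}\le T_{\mu_t}J_{t+1}$ at the state $\mathsf h$.

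Call a Lipschitz curve $z(\tau)$ a \emph{fluid path} if there are measurable probability weights $\lambda_\mu(\tau)$ such that, for almost every $\tau$,
\begin{enumerate}
\item[(F1)] $\lambda_\mu(\tau)=0$ unless $\mu$ is greedy at $z(\tau)$;
\item[(F2)] $\dot z=\sum_\mu\lambda_\mu f^\mu$;
\item[(F3)] $\frac{d}{d\tau}\Psi(z)\ge\sum_\mu\lambda_\mu\psi_{\mu(\mathsf h)}(f^\mu)$.
\end{enumerate}

\begin{proposition}[Finite-time collapse]\label{prop:fluid}
For the data in Appendix~\ref{app:data}, there is $\tau_*\in(0,\infty)$ such that every fluid path on $[0,\tau_*]$ with $\|z(0)\|\le1$ satisfies $z(\tau_*)=0$.
\end{proposition}

The proof is in Appendix~\ref{app:fluid}.

\section{Stochastic lift}\label{sec:lift}

Call a model \emph{$c$-close} if its data $(P,g,\alpha,q)$ are entrywise within $c$ of those in Appendix~\ref{app:data}, its costs are action-independent, and state $0$ is absorbing and free. The next lemma is deterministic and is proved in Appendix~\ref{app:window}.

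\begin{lemma}[Contraction at every scale]\label{lem:window}
There are $c\in(0,1/2]$ and $C<\infty$ such that the following holds for every path of \eqref{eq:SA} in every $c$-close model. Given $t_0$ and $\rho\in(0,c]$, let $t_1$ be the first index with $\sum_{t_0\le t<t_1}\gamma_t\ge\tau_*\rho$. Suppose that $\|z_{t_0}\|\le\rho$, that $|J_{t_0}(0)|\le c$, and that
\begin{equation}\label{eq:small}
\gamma_t\le c\rho,\qquad\|Y_t-Y_{t_0}\|\le c\rho\qquad(t_0\le t\le t_1).
\end{equation}
Then $\|z_t\|\le C\rho$ for $t_0\le t\le t_1$, and $\|z_{t_1}\|\le\rho/2$.
\end{lemma}

We call $[t_0,t_1]$ a \emph{window of scale $\rho$}.

\begin{proof}[Proof of Theorem~\ref{thm:wrong}]
\textbf{Part (a).} Costs have modulus at most $1-\alpha$, so values have norm at most $1$. The Bellman equation of a stationary policy with value $0$ would give $g=0$, which is false. By Lemma~\ref{lem:values} below, a negative reservoir that holds has value at most $-0.99$. Its optimal value is no larger.

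\medskip\noindent\textbf{Part (b).} Work in any $c$-close model and put $c_0=c/2$. Let $E$ be the event that $Y_t$ converges and $\sup_t\|Y_t\|\le c^2/2$. Lemma~\ref{lem:noise} gives $\Prob(E)\ge1-C_1(1+B^2)\Gamma$ for some $C_1\ge c^{-4}$. We may assume $\Gamma\le c^4$, since otherwise the claim is empty. Then $\gamma_t\le c^2$ for all $t$.

Fix an outcome in $E$ and put $y_t=\sum_\mu Y_t^\mu(0)$. Since $J^\mu(0)=0$,
\[
J_{t+1}(0)-y_{t+1}=(1-q_0\gamma_t)\bigl(J_t(0)-y_t\bigr)+q_0\gamma_t(-y_t).
\]
Thus $J_t(0)-y_t$ stays in $[-c/2,c/2]$ and tends to $-\lim y_t$. Consequently $|J_t(0)|\le c$ for all $t$, and $J_t(0)\to0$.

We have $\|z_0\|\le c$, and \eqref{eq:small} holds on every window of scale $c$. Lemma~\ref{lem:window} therefore applies on consecutive windows of that scale. Suppose that it applies on an infinite run of consecutive windows of scale $\rho$. Each ends with $\|z_t\|\le\rho/2$. Because $\gamma_t\to0$ and $Y_t$ converges, \eqref{eq:small} holds on all sufficiently late windows of scale $\rho/2$. We can therefore start an infinite run at scale $\rho/2$. By induction, $\limsup_t\|z_t\|\le Cc2^{-n}$ for every $n$, and so $J_t\to0$.

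\medskip\noindent\textbf{Part (c).} The probability bound follows from (b). Now $J_t(0)=0$ for all $t$, and the $M_t$ are uniformly bounded. A window of scale $\rho\ge\gamma_t$ starting at $t$ has $\sum\gamma_n^2\le(\tau_*+1)\gamma_t\rho$. By the maximal Azuma--Hoeffding inequality, there is a constant $C_2$ such that the noise bound in \eqref{eq:small} fails with probability at most $C_2\exp(-\rho/(C_2\gamma_t))$.

Put $\rho_t=2C_2\gamma_t\log(t+N)$. There are $O(\log t)$ powers of two in $[\rho_t,c]$, and for large $t$ each has failure probability at most $C_2(t+N)^{-2}$. By the Borel--Cantelli lemma, almost surely \eqref{eq:small} holds at all these scales for all large starting times $t$.

On $\{J_t\to0\}$, run consecutive windows from a sufficiently late time. For a window starting at $t$, use the least power of two $\rho\ge\max(\|z_t\|,\rho_t)$. If the window ends at $t'$, the next scale satisfies $\rho'\le\max(\rho/2,2\rho_{t'})$. Since the scales tend to zero, we may assume
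\[
\frac{t'+N}{t+N}=\prod_{t\le n<t'}(1+\gamma_n)\le e^{(\tau_*+1)\rho}\le2 .
\]
Thus $\rho_t\le2\rho_n$ for $t\le n\le t'$, and $\rho'/\rho_{t'}\le\max(\rho/\rho_t,2)$. These ratios stay bounded, so the bound $\|z_n\|\le C\rho$ within each window gives $\|J_n\|=O(\rho_n)$.
\end{proof}

\section{Restrictions on attractors and limits}\label{sec:obstruction}

We use Horn's theorem~\cite{Horn} in the following form. Let $K_0\subset K_1\subset K_2$ be nonempty convex sets in a Euclidean space, with $K_0,K_2$ compact and $K_1$ open in $K_2$. If $F:K_2\to K_2$ is continuous and, for some $n\ge1$, $F^j(K_1)\subset K_0$ for $n\le j\le2n-1$, then $F$ has a fixed point in $K_0$.

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
We approximate $H$ by Lipschitz vector fields that vanish only at $J^*$. Since $T$ is a contraction, $\Phi(J)=J-TJ$ is a bi-Lipschitz bijection. Define
\[
y_J(\tau)=\Phi^{-1}\bigl(e^{-\tau}\Phi(J)\bigr),\qquad
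F_\beta(J)=\frac{D\,(y_J(\beta)-J)}{\beta}\quad(\beta>0).
\]
Then $F_\beta$ is Lipschitz and its only zero is $J^*$.

Each coordinate of $\Phi$ is a maximum of affine functions. For almost every $\tau$ and every $\mu\in G(y_J(\tau))$, differentiation therefore gives $(I-\alpha P_\mu)\dot y_J=T_\mu y_J-y_J$, that is, $\dot y_J=J^\mu-y_J$. Let $K_2$ be any closed cube containing all $J^\mu$. Then $y_J$ stays in $K_2$ whenever $J\in K_2$. Since $D$ is diagonal and positive, $K_2$ is forward invariant under the flow of $F_\beta$.

On $K_2$, the vector $F_\beta(J)$ is an average of values of $H$ at points within $O(\beta)$ of $J$. The map $H$ is upper semicontinuous with compact convex values. By the closure theorem for approximate solutions of such inclusions~\cite[\S7]{Filippov}, every uniform limit of trajectories of $F_\beta$ as $\beta\to0$ solves \eqref{eq:DI}.

Let $K_1$ be the open $\varepsilon$-neighborhood of $K$, with closure inside the neighborhood in the hypothesis. Let $K_0$ be the closed $\varepsilon/2$-neighborhood, and choose $K_2\supset K_1$. There is $\tau_0>0$ such that all solutions of \eqref{eq:DI} starting in $\overline{K_1}$ are within $\varepsilon/4$ of $K$ from time $\tau_0$ on. By the Arzel\`a--Ascoli theorem and the preceding paragraph, for some $\beta>0$ the flow of $F_\beta$ maps $K_1$ into $K_0$ at all times in $[\tau_0,2\tau_0]$.

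For every $n$, Horn's theorem now gives a fixed point $p_n\in K_0$ of the time-$\tau_0/n$ map of this flow. The average of $F_\beta$ over the orbit of $p_n$ is zero, and the diameter of that orbit tends to zero. Any limit point of $(p_n)$ is thus a zero of $F_\beta$. Hence $J^*\in K_0$. Let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:half}]
By Lemma~\ref{lem:noise}, a limit $\bar J$ almost surely satisfies $\sum_\mu\lambda_\mu V^\mu=0$, where $V^\mu=J^\mu-\bar J$ and the $\lambda_\mu$ are positive weights on a nonempty subset of $G(\bar J)$. Put $X=T\bar J-\bar J$ and suppose $a=\|X\|>0$. For these policies,
\[
V^\mu=X+\alpha P_\mu V^\mu,\qquad\|V^\mu\|\le2a,\qquad\|\alpha P_\mu V^\mu\|\le a .
\]
At any state $i$ with $|X(i)|=a$, each $V^\mu(i)$ is zero or has the sign of $X(i)$. Their weighted sum vanishes, so all are zero. Fix one such policy $\mu$. Then $|\alpha(P_\mu V^\mu)(i)|=a$, so $|V^\mu(l)|=2a$ at some state $l$. This forces $|X(l)|=a$, and hence $V^\mu(l)=0$, a contradiction.
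\end{proof}

\section{Discussion and future directions}\label{sec:discussion}

Convergence of MC-OPI does not certify optimality, even when it is faster than the usual Monte Carlo rate $t^{-1/2}$. The policies are poor as well. By \eqref{eq:average}, their stepsize-weighted average excess cost at each negative reservoir tends to a number at least $0.99$.

The condition $0\in H(\bar J)$ does not involve $q$. The origin is therefore a rest point of our example under uniform sampling too, although the recursion then converges to $J^*$. Nonuniform sampling lets the clock run faster than the reservoirs, and this turns the rest point into a trap.

\paragraph{Open problems.}
We have not optimized the constants. For $\alpha=0.95$ the example has millions of states and a very skewed $q$.
\begin{enumerate}
\item How few states and actions suffice for a wrong limit?
\item Action-dependent perturbations of the costs break the common tie at the origin. Do wrong limits occur on a set that is open among all MDPs of a given size?
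\end{enumerate}

\appendix

\section{Counterexample data}\label{app:data}

Fix $\alpha\in(1/2,1)$ and put
\begin{gather*}
b=\frac{1-\alpha}{\alpha},\qquad s=\frac{1-b}{4},\qquad\eta=\frac{bs}{40},\qquad
\theta=\frac{\eta}{10},\qquad\nu=\frac{\alpha\eta}{2},\\
k=\Bigl\lceil\frac{240}{\nu}\Bigr\rceil,\qquad\delta=\frac1{k^2},\qquad
\kappa=\frac{\theta}{12(4k+5)},\qquad\Lambda=\frac{2}{\kappa\delta}.
\end{gather*}
Then $\eta\le\min(b,s/40)$ and $k>10^5$.

\paragraph{States and frequencies.}
There are $4k+5$ states other than $0$. The set $\mathcal R$ of reservoirs consists of $p^+$ and $p^-$ for integers $|p|\le k$, with the indicated signs. The states $\mathsf r,\mathsf x,\mathsf h$ have sign $-1$, and their coordinates \eqref{eq:z} are $r,x,h$. The cost at $i\ne0$ is $\sigma_i(1-\alpha)$. Before normalization, state $0$ and the reservoirs have frequency $1$, and
\[
q_{\mathsf r}=\frac{2\Lambda}{\kappa\nu},\qquad
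q_{\mathsf x}=\frac{k^3q_{\mathsf r}}{\nu},\qquad
q_{\mathsf h}=21k^2q_{\mathsf x}.
\]

\paragraph{Transitions.}
An action $a$ at $i\ne0$ is given by a nonnegative vector $m$ supported on $\mathcal R$ and a linear form $\ell(z)=\sum_l\ell_lz_l$ with $|\ell_l|\le3$. Its transition probabilities are
\[
P(i,a,l)=m_l+\kappa(3-\sigma_l\ell_l)\qquad(l\ne0),
\]
and the remaining probability goes to state $0$. The terms involving $\kappa$ are nonnegative and sum to at most $\theta/2$. Every $m$ below has mass at most $1-\theta$, so the rows are valid. The expected value of $J$ at the next state is
\[
J(0)+3\kappa\sum_l\sigma_lz_l-\kappa\psi_a(z),
\qquad\text{where}\quad
\psi_a(z)=\ell(z)-\kappa^{-1}\sum_lm_l\sigma_lz_l .
\]
Thus the greedy actions are exactly the maximizers of $\psi_a(z)$.

\paragraph{Actions.}
Put $\xi_j=j/k$ and $\phi_j(z)=2\xi_jx-\xi_j^2r$. Let $E_p$ consist of the form $x-\xi_pr$ if $p<k$, together with the form $\xi_pr-x$ if $p>-k$. Let $\Delta_p(z)$ be the maximum of the forms in $E_p$.

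Each action has an \emph{index} $j\in\{-k,\dots,k\}$ and a form $\ell=\phi_j+\ell^\circ$. A drawing action at $i$ also has a \emph{direction} $u=\pm1$. Its \emph{source} $o$ is the reservoir of index $j$ and sign $-\sigma_i$. The actions are all the combinations in the following table, for every $j$.
\begin{center}
\begin{tabular}{llll}
\toprule
State & Type & $m$ & Choices of $\ell^\circ$\\
\midrule
$i=p^\pm$ & hold & $(1-\theta)e_i$ & $2r/k,\ \ 2h/k,\ \ -2h/k$\\
 & draw, $u=\pm1$ & $(b-u\eta)e_o+s(1+\sigma_iu)e_i$ & the forms in $E_p$\\
\midrule
$\mathsf r$ & draw, $u=+1$ & $(b-\eta)e_o+\frac\theta2e_{p^-}$, any $p$ & $z_l$, any $l\in\mathcal R$\\
 & draw, $u=-1$ & $(b+\eta)e_o$ & $r/\Lambda$\\
\midrule
$\mathsf x$ & draw, $u=\pm1$ & $(b-u\eta)e_o$ & $u(2h-x)$\\
\midrule
$\mathsf h$ & draw, $u=+1$ & $(b-\eta)e_o$ & $x-2h-r,\ \ h-x$\\
 & draw, $u=-1$ & $(b+\eta)e_o$ & $x-h,\ \ 2h-x-r$\\
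\bottomrule
\end{tabular}
\end{center}

\section{Proof of finite-time collapse}\label{app:fluid}

Multiplying $q$ by a constant only rescales time, so we use the unnormalized frequencies. Define
\[
L=\max_{i\in\mathcal R}|z_i|,\qquad
U=\max\bigl(0,\max_pz_{p^-}\bigr),\qquad
W=\max\bigl(0,\max_{i\in\mathcal R}(-z_i)\bigr).
\]
If $W\le U/40$, then $\max_pz_{p^-}=U$ and $\max_{i\in\mathcal R}z_i=L$.

\subsection{Values and greedy decisions}

\begin{lemma}[Values]\label{lem:values}
Under every policy, the following hold at each state $i\ne0$.
\begin{enumerate}
\item[(a)] If $i$ holds, then $v_i\ge0.99$.
\item[(b)] If $i$ draws, then $v_i\ge-6\nu$, and $v_i\ge\nu$ when $u=+1$.
\item[(c)] If $i$ draws and its source holds, then $uv_i\in[\nu,6\nu]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Recall that $|v_l|\le1$. If $i$ holds, its Bellman equation gives $(1-\alpha+\alpha\theta)v_i\ge1-\alpha-\alpha\theta$. Hence $1-v_i\le2\theta/b=s/200$, which proves (a).

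If $i$ draws, the Bellman equation and the identity $1-\alpha=\alpha b$ give
\[
(1-\alpha m_i)v_i=2u\nu+\alpha(b-u\eta)(1-v_o)+\alpha\varepsilon,
\qquad|\varepsilon|\le\theta .
\]
The middle term is nonnegative, and it is at most $4\alpha\theta$ when $o$ holds. Since $5\alpha\theta=\nu$ and $1-\alpha m_i\in[1/2,1]$, parts (b) and (c) follow.
\end{proof}

\begin{lemma}[Decisions]\label{lem:rules}
Every policy greedy at $z$ has the following properties.
\begin{enumerate}
\item[(a)] A drawing reservoir $i$ has $u(sz_i+\eta\sigma_iz_o)\le0$.
\item[(b)] If $W\le U/40$, then $\mathsf r$ has $u=+1$ when $r<\Lambda L$, and $u=-1$ when $r>\Lambda L/\kappa$.
\end{enumerate}
If $r\ge\Lambda L$ and $z\ne0$, then also:
\begin{enumerate}
\item[(c)] The source of every drawing state holds.
\item[(d)] The reservoir $p^\pm$ holds only if $\Delta_p\le\frac2k\max(r,|h|)+\delta r$.
\item[(e)] The state $\mathsf x$ has $u=\sgn(2h-x)$ when $|2h-x|>\delta r$.
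\item[(f)] The state $\mathsf h$ has
\begin{align*}
u=+1&\quad\text{only if}\quad h\le-r+\delta r\ \text{ or }\ x-\delta r\le h\le r+\delta r,\\
u=-1&\quad\text{only if}\quad h\ge r-\delta r\ \text{ or }\ -r-\delta r\le h\le x+\delta r .
\end{align*}
If $|h|<r-\delta r$, its action has $\ell^\circ=u(h-x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), the part of $\psi_a$ that depends on $u$ is $-\kappa^{-1}u(sz_i+\eta\sigma_iz_o)$.

For (b), fix the index $j$. The best value of $\psi_a$ with $u=+1$, minus its value with $u=-1$, is
\[
L+\frac{\eta}{\kappa}\Bigl(\frac U{20}+2z_{j^+}\Bigr)-\frac r\Lambda .
\]
The expression in parentheses lies in $[0,3L]$, and $1+3\eta/\kappa\le1/\kappa$. This proves (b).

Now let $r\ge\Lambda L$. Then $|\psi_a(z)-\ell(z)|\le L/\kappa\le\delta r/2$ for every action. The forms $\phi_j$ and $\ell^\circ$ can be chosen independently. In a greedy action, each is therefore within $\delta r$ of its largest available value. This gives (d) and (e). It also gives (f), because the consecutive differences of the four latch forms
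\[
x-2h-r,\qquad x-h,\qquad h-x,\qquad2h-x-r
\]
are $h+r$, $2(h-x)$ and $h-r$.

For (c), note that
\[
\phi_{j\pm1}-\phi_j=\pm\tfrac2k(x-\xi_jr)-\delta r .
\]
Hence the index $j$ of any greedy action satisfies $\Delta_j\le r/k$. The reservoir $j^\pm$ can draw only if $\Delta_j\ge\frac2k\max(r,|h|)-\delta r$. These two inequalities force $r=h=\Delta_j=0$. Then $x=0$ and $L=0$, so $z=0$, which was excluded.
\end{proof}

\subsection{An absorbing cone}

\begin{lemma}\label{lem:cone}
There is $\tau_1<\infty$ such that every fluid path with $\|z(0)\|\le1$ satisfies, from time $\tau_1$ on,
\begin{equation}\label{eq:cone}
W\le U/40,\qquad\Lambda L\le r\le\Lambda L/\kappa,\qquad|h|\le2r,\qquad|x|\le5r .
\end{equation}
\end{lemma}

\begin{proof}
If a Lipschitz function $F$ has $\dot F\le-\nu/2$ almost everywhere on $\{F>0\}$, then $F\le0$ from time $2\max(F(0),0)/\nu$ on. We apply this to five functions in turn, each time after the earlier inequalities have taken effect. Speeds are uniformly bounded, so each stage takes bounded time. We use Lemmas~\ref{lem:values} and~\ref{lem:rules}, and the fact that a finite maximum has, almost everywhere, the derivative of any term attaining it.

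\emph{Stage 1: $F=W-U/40$.} Suppose $F>0$, and take a reservoir with $z_i=-W$. If it draws, then
\[
sz_i+\eta\sigma_iz_o\le
\begin{cases}-sW+\eta U<0,&\sigma_i=+1,\\-sW+\eta W<0,&\sigma_i=-1,\end{cases}
\]
so $u=+1$. Whether it holds or draws, $v_i\ge\nu$. Hence $\dot W\le-\nu$. Also $\dot U\ge-6\nu$, so $\dot F\le-\nu/2$.

\emph{Stage 2: $F=\Lambda L-r$.} On $\{F>0\}$ we have $\dot r\ge\nu q_{\mathsf r}=2\Lambda/\kappa$, while $|\dot L|\le1$. After this stage, all sources hold whenever $z\ne0$, so Lemma~\ref{lem:values}(c) applies.

\emph{Stage 3: $F=r-\Lambda L/\kappa$.} On $\{F>0\}$ we have $\dot r\le-2\Lambda/\kappa$, so $\dot F\le-\Lambda/\kappa$.

\emph{Stage 4: $F=|h|-2r$.} On $\{F>0\}$ the latch has $u=-\sgn h$, so $\dot F\le-\nu q_{\mathsf h}+2q_{\mathsf r}\le-1$.

\emph{Stage 5: $F=|x|-5r$.} On $\{F>0\}$ we have $|2h-x|>r$, and $\mathsf x$ has $u=-\sgn x$. So $\dot F\le-\nu q_{\mathsf x}+5q_{\mathsf r}\le-1$.
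\end{proof}

\subsection{The clock}

\begin{lemma}\label{lem:clock}
Let a fluid path satisfy \eqref{eq:cone} on $[\tau_0,\tau_0+w]$, where $r_0=r(\tau_0)>0$ and $w=\delta r_0/q_{\mathsf r}$. For each reservoir, the times in this interval at which it holds under some greedy policy have total length at most $\nu w/4$.
\end{lemma}

\begin{proof}
Measure $z$ in units of $r_0$, and time from $\tau_0$ in units of $w/k=r_0/(\nu q_{\mathsf x})$. The interval becomes $[0,k]$, and on it
\[
|r-1|\le\delta,\qquad|h|\le3,\qquad|x|\le6,\qquad L\le\kappa .
\]
Under each greedy policy, $x$ moves in its chosen direction with speed in $[1,6]$, and $h$ moves in its chosen direction with speed at least $\omega=21k^2$. The speed of $r$ is at most $1$, and that of each reservoir is at most $\kappa$.

Put $d=3\delta$, so that $\omega d=63$. By Lemma~\ref{lem:rules}, the direction of $x$ is $\sgn(2h-x)$ when $|2h-x|>d$, and the latch has
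\begin{equation}\label{eq:latch}
\begin{aligned}
u=+1&\quad\text{only if}\quad h\le-1+d\ \text{ or }\ x-d\le h\le1+d,\\
u=-1&\quad\text{only if}\quad h\ge1-d\ \text{ or }\ -1-d\le h\le x+d .
\end{aligned}
\end{equation}
These rules are unchanged when the signs of $x$, $h$ and both directions are reversed.

\medskip\noindent\textbf{Step 1: the clock starts.}
While $|h|<1-d$, a greedy latch action has $\ell=u(h-x)+\phi_j$. Evaluate its form $\psi_a$ at the velocity of the policy. The term $uh$ contributes at least $\omega$. The terms $-ux$, $\phi_j$ and $\psi_a-\ell$ contribute at least $-6$, $-13$ and $-1$. By (F3),
\[
\tfrac{d}{d\tau}\Psi(z)\ge\omega-20>60/d .
\]
The bounds on the coordinates give $|\Psi|\le30$. Hence $|h|\ge1-d$ at some time in $[0,d]$. This is the only use of (F3).

\medskip\noindent\textbf{Step 2: sweeps.}
Starting from a time with $h\ge1-d$, define an upward \emph{sweep} to last until $x\ge1-3d$. It may be empty. During the sweep, \eqref{eq:latch} gives $\dot h>0$ whenever $1-2d<h<1-d$. Thus $h$ stays at least $1-d$, and $\dot x\in[1,6]$. The sweep lasts at most $7$. Downward sweeps are defined by reversing signs.

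\medskip\noindent\textbf{Step 3: turns.}
An upward sweep ending at time $\tau$ is followed by a \emph{turn}, which lasts until $h\le-1+d$. A downward sweep then begins. We claim that a turn lasts at most $8d$.

Suppose instead that $h>-1+d$ throughout $[\tau,\tau+8d]\subset[0,k]$. There $x\ge1-51d$, so \eqref{eq:latch} gives $\dot h\le-\omega$ whenever $h<0.9$. If $h<0.9$ at some time in $[\tau,\tau+7d]$, then $h$ falls by at least $63$ in the next $d$ units of time, which is impossible. Hence $h\ge0.9$ on $[\tau,\tau+7d]$, and there $\dot x\ge1$ whenever $x<1.5$. It follows that $x\ge1+3d$ on $[\tau+6d,\tau+7d]$. On this interval \eqref{eq:latch} excludes $u=+1$, so again $h$ falls by at least $63$. This proves the claim.

\medskip\noindent\textbf{Step 4: counting.}
Sweeps and turns alternate until time $k$, and the second sweep ends by time $15$. Every complete sweep after the first covers a distance of at least $2-54d$, and so lasts at least $1/4$. After the second sweep there are therefore at most $4k$ turns and $4k$ sweeps. Each of these turns begins with $|x|=1-3d$, so $|x|\le1+45d$ from the end of the second sweep on.

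By this bound and Lemma~\ref{lem:rules}(d), the reservoir $p^\pm$ can then hold only when $|x-\xi_p|\le5/k$, including when $p=\pm k$. A sweep spends at most $10/k$ in this range, and a turn lasts at most $8d\le1/k$. The total holding time is at most
\[
15+4k\cdot\frac{11}{k}<60\le\frac{\nu k}{4}.\qedhere
\]
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Proposition~\ref{prop:fluid}]
Let $\tau_0\ge\tau_1$, suppose $L_0=L(\tau_0)>0$, and define $w$ as in Lemma~\ref{lem:clock}. By \eqref{eq:cone},
\begin{equation}\label{eq:w}
\tfrac12\delta\kappa\nu L_0\le w\le\tfrac14L_0 .
\end{equation}
Assume that $[\tau_0,\tau_0+w]$ lies in the domain of the path. Reservoirs have speed at most $1$, so $L\le5L_0/4$ on this interval.

A reservoir with $z_i(\tau_0)\ge L_0/2$ keeps $z_i\ge L_0/4>L/40$. Whenever it draws, Lemma~\ref{lem:rules}(a),(c) and Lemma~\ref{lem:values}(c) give $v_i\le-\nu$. By Lemma~\ref{lem:clock}, its total change is at most
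\[
\frac{\nu w}{4}-\nu w\Bigl(1-\frac\nu4\Bigr)\le-\frac{\nu w}{2}.
\]
Every other reservoir ends below $L_0/2+w\le L_0-w$. Since $L=\max_{i\in\mathcal R}z_i$ in the cone,
\begin{equation}\label{eq:decrease}
L(\tau_0+w)\le L_0-\nu w/2 .
\end{equation}

Iterate this step. The quantity $\tau+2L(\tau)/\nu$ does not increase from one endpoint to the next. By \eqref{eq:w}, all the intervals therefore lie in the domain if $\tau_0+2L_0/\nu$ does. By \eqref{eq:w} and \eqref{eq:decrease}, $L$ decreases geometrically along the endpoints. Hence $L$ has a zero in $(\tau_0,\tau_0+2L_0/\nu]$.

Since $L(\tau_1)\le1+\tau_1$, the choice $\tau_*=\tau_1+2(1+\tau_1)/\nu$ ensures that $L$ has a zero in $[\tau_1,\tau_*]$. If the last such zero were earlier than $\tau_*$, taking $\tau_0$ just after it would produce a later one. Thus $L(\tau_*)=0$, and \eqref{eq:cone} gives $z(\tau_*)=0$.
\end{proof}

\section{Proof of the contraction lemma}\label{app:window}

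\begin{proof}[Proof of Lemma~\ref{lem:window}]
Here $q$ is normalized, and $\tau_*$ is the corresponding constant from Proposition~\ref{prop:fluid}.

\medskip\noindent\textbf{Step 1: a bound on the window.}
For small $c$, every $c$-close model has $\|J^\mu\|\le2$. The drift in \eqref{eq:SA} then has norm at most $3$ while $\|J_t\|\le1$. Since $\|J_{t_0}\|\le2c$, induction gives, for small $c$ and $t_0\le t\le t_1$,
\[
\|J_t-J_{t_0}\|\le(3\tau_*+4)\rho,\qquad\|J_t\|\le(3\tau_*+6)c\le1 .
\]
This proves the first claim with $C=6\tau_*+9$. If $\zeta$ denotes the linear map $J\mapsto z$, it also gives
\begin{equation}\label{eq:step}
z_{t+1}-z_t=\gamma_t\bigl(f^{\mu_t}+O(c)\bigr)+\gamma_t\zeta M_{t+1},
\end{equation}
where $f^\mu$ is computed in the unperturbed model.

\medskip\noindent\textbf{Step 2: a limit path.}
Suppose that the second claim fails along a sequence of models and windows with $c\to0$. In each window, assign to step $t$ an interval of length $\gamma_t/\rho$, placing these intervals consecutively from time $0$. On the interval of step $t$, set $Z(\tau)=z_t/\rho$ and $\lambda_\mu(\tau)=\one_{\{\mu_t=\mu\}}$. By \eqref{eq:small} and \eqref{eq:step},
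\[
Z(\tau)=Z(0)+\int_0^\tau\sum_\mu\lambda_\mu f^\mu+O(c)
\qquad(0\le\tau\le\tau_*).
\]
The same expression at $\tau=\tau_*$ represents $z_{t_1}/\rho$. Pass to a subsequence along which $Z(0)$ converges and each $\lambda_\mu$ converges weakly in $L^2[0,\tau_*]$. Then $Z$ converges uniformly to a Lipschitz curve $z$ satisfying (F2), with $\|z(0)\|\le1$ and $\|z(\tau_*)\|\ge1/2$.

\medskip\noindent\textbf{Step 3: the limit is a fluid path.}
Costs in a $c$-close model with kernel $\tilde P$ are action-independent. Its greedy actions therefore maximize the linear forms
\[
\tilde\psi_a(z)=\psi_a(z)-\kappa^{-1}\sum_{l\ne0}(\tilde P-P)(i,a,l)\,\sigma_lz_l ,
\]
which converge to $\psi_a$. If $\mu$ is not greedy at $z(\tau)$, it is not used in a fixed neighborhood of $\tau$ once $c$ is small. This gives (F1).

Inequality \eqref{eq:convex} holds for the forms $\tilde\psi_a$ and their maximum. Sum it between any two steps $t<t'$ of the window, substitute \eqref{eq:step}, and divide by $\rho$. The noise contributes
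\[
\rho^{-1}\sum_\mu\tilde\psi_{\mu(\mathsf h)}\bigl(\zeta(Y_{t'}^\mu-Y_t^\mu)\bigr)=O(c).
\]
In the limit, for all $0\le\tau<\tau'\le\tau_*$,
\[
\Psi(z(\tau'))-\Psi(z(\tau))\ge\int_\tau^{\tau'}\sum_\mu\lambda_\mu\psi_{\mu(\mathsf h)}(f^\mu),
\]
which gives (F3). Proposition~\ref{prop:fluid} now yields $z(\tau_*)=0$, a contradiction.
\end{proof}

\end{document}
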